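# A Square-Root Threshold for Budgeted Node-weighted Steiner Problems: Digraphs with Many Roots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *budgeted directed multi-root* problem, the input is a digraph with $m$ nodes and arcs in total, node costs, a set of roots, a prize function and a budget. We select nodes within the budget, and every selected root earns the prize of the nodes that it reaches through selected nodes. With one root this is the budgeted node-weighted directed Steiner tree problem, which has a logarithmic approximation in quasi-polynomial time.

We show that with many roots the approximation threshold is $\sqrt m$. For monotone submodular prizes and every fixed $\epsilon\in(0,1]$, we give a polynomial time $O(m^{1/2+\epsilon})$-approximation that exceeds the budget by a factor of at most $1+\epsilon$. Unless NP has randomized quasi-polynomial time algorithms, no quasi-polynomial time algorithm achieves the ratio $m^{1/2-\epsilon}$, even if it may exceed the budget by a factor $2^{(\log m)^{1/3}}$.

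The lower bound already holds for choosing $B$ nodes of an acyclic digraph so as to maximize the number of reachable pairs. In this case our algorithm respects the budget. Under the same assumption, budgeted directed Steiner forest on $n$ nodes cannot be approximated within $n^{1/2-\epsilon}$. To our knowledge, this is its first polynomial lower bound under a worst-case assumption of this kind.

## 1 Introduction

Budgeted Steiner problems ask for the most valuable network that a given amount of money can buy. A standard approach, going back to Guha, Moss, Naor and Schieber [GMNS99], has two stages. One first finds a network with a good ratio of prize to cost, and then *trims* it to fit the budget. Trimming works because a tree splits into pieces that keep their prizes when they are reconnected to the root.

D'Angelo and Delfaraz [DD22] used this approach for node-weighted digraphs with additive prizes and for undirected graphs with submodular prizes. They asked how far their polynomial ratios can be improved, and whether their submodular techniques extend to digraphs. For one root, recursive greedy methods bring the exponent arbitrarily close to zero.

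We study directed networks that serve *many roots*. Such a network need not split into useful pieces. We show that this causes an unavoidable polynomial loss, and we determine its exponent.

### 1.1 Digraphs with Many Roots

**The Budgeted Directed Multi-Root problem (B-DMR).** Each root earns the prize of the nodes it reaches, and a node is paid for once, however many roots use it.

With one root and additive prizes, this is the problem B-DRAT of [DD22]. That paper gives a ratio $O(\epsilon^{-2}n^{2/3}\ln n)$ with budget violation $1+\epsilon$, later improved to $O(\epsilon^{-2}\sqrt n\log^2 n)$ [DD25]. For one root, integer costs and submodular prizes, Ghuge and Nagarajan [GN20] obtain $O(\log n/\log\log n)$ in quasi-polynomial time. We know of no earlier study of the multi-root version.

**The Maximum Reachability Subgraph problem (MRS).** This is the unweighted case: choose at most $B$ nodes so as to maximize the number of ordered pairs joined by a path in the induced subgraph. On a connected undirected graph the problem is trivial. Corò, D'Angelo and Pinotti [CDP18] study a similar objective when the budget is spent on arbitrary new arcs.

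**The Budgeted Directed Steiner Forest problem (B-DSF).** Here the goal is to connect as many pairs as possible from an arbitrary list. Its quota counterpart, $k$-DSF, asks for the cheapest way to connect $k$ of the pairs. Directed Steiner Forest (DSF) asks to connect all of them.

DSF has an $O(n^{2/3+\epsilon})$-approximation [BBMRY13] and is quasi-NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ [DK99]. The problem $k$-DSF has an $O(k^{1/2+\epsilon})$-approximation [FKN12]. B-DSF contains bipartite Densest $k$-Subgraph, for which the Exponential Time Hypothesis gives hardness $n^{1/\mathrm{poly}\log\log n}$ [Man17]. Both of these lower bounds are $n^{o(1)}$.

### 1.2 Summary of the Results

A pair $(\beta,\alpha)$ denotes ratio $\alpha$ with budget violation $\beta$. The lower bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ and apply to quasi-polynomial time algorithms.

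| Problem | Polynomial time algorithm | Ruled out |
|---|---|---|
| B-DMR, submodular prizes | $(1+\epsilon,\ O(m^{1/2+\epsilon}))$ | $(2^{(\log m)^{1/3}},\ m^{1/2-\epsilon})$ |
| MRS | $(1,\ O(m^{1/2+\epsilon}))$ | $(2^{(\log m)^{1/3}},\ m^{1/2-\epsilon})$ |
| B-DSF | – | $(2^{(\log n)^{1/3}},\ n^{1/2-\epsilon})$ |

The bounds match in terms of $m$, the number of nodes plus arcs. The hard instances have $m=n^{1+o(1)}$. We do not give a matching algorithm for arbitrary lists of pairs.

### 1.3 Further Related Work

In undirected node-weighted graphs with one root and additive prizes, Moss and Rabani [MR07] obtained a logarithmic ratio with budget violation 2. Bateni, Hajiaghayi and Liaghat [BHL18] reduced the violation to $1+\epsilon$. Trimming with submodular prizes was developed in [KLT15, DDG22].

Recent preprints [Pre26a, Pre26b] give conditional superpolylogarithmic lower bounds for approximating directed Steiner tree in polynomial time. That problem has an $n^\epsilon$-approximation for every fixed $\epsilon>0$ [CCC+99], so it has no polynomial threshold. A threshold at $\sqrt m$ is known, for different reasons, for directed edge-disjoint paths [GKRSY03].

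## 2 Notation and problem statement

Let $D=(V,A)$ be a digraph with $n=|V|$, $m=|V|+|A|$ and node costs $c:V\to\mathbb Q_{\ge0}$. Logarithms are binary.

The *distance* from $v$ to $u$ is the least cost of a path from $v$ to $u$, not counting $c(v)$. We identify trees with their node sets. Thus an *out-tree at $v$* is a set $X\ni v$ whose nodes are all reachable from $v$ in $D[X]$. Its *radius* is the largest distance in $D$ from $v$ to a node of $X$. *In-trees* and their radii are defined in the same way in the reversed digraph.

An instance of **B-DMR** also has a set $R\subseteq V$ of roots, a budget $B>0$, and a monotone submodular function $p:2^V\to\mathbb R_{\ge0}$ with $p(\emptyset)=0$, given by a value oracle. Let $\mathrm{Reach}_U(x)$ be the set of nodes reachable from $x$ in $D[U]$, including $x$. The goal is to maximize

$$\mathrm{val}(U)=\sum_{x\in R\cap U}p(\mathrm{Reach}_U(x))\qquad\text{subject to } c(U)\le B .$$

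**MRS** is the case $R=V$, $c\equiv1$ and $p(X)=|X|$, with $B$ an integer. In **B-DSF** and **$k$-DSF**, costs may be on nodes or on arcs.

A *bicriteria $(\beta,\alpha)$-approximation* returns a solution of cost at most $\beta B$ and value at least $\mathrm{OPT}/\alpha$. A randomized algorithm must do so with probability at least $2/3$.

## 3 Results and Techniques

### 3.1 The Algorithm

**Theorem 3.1.** *For every fixed $\epsilon\in(0,1]$, B-DMR has a deterministic polynomial time bicriteria $(1+\epsilon,O(m^{1/2+\epsilon}))$-approximation. For MRS, the same ratio is achieved within the budget.*

A *hub* is a node together with an in-tree and an out-tree. This is the junction tree of Chekuri, Even, Gupta and Segev [CEGS11]. If the optimum uses expensive paths, then one hub captures about a $1/\sqrt m$ fraction of its value, by the averaging argument of [CEGS11, FKN12].

For cheap paths we prove a structural lemma. Suppose that $\sigma$ roots each earn about $\Delta$, and that no single node has a large prize. Then some hub of cost about $B/\sqrt m$ gives prize about $\Delta/\sqrt m$ to about $\sigma/\sqrt m$ roots. Otherwise, a typical path would contain an arc with few roots before it and little prize after it, and $m$ such arcs cannot carry the whole value. We buy about $\sqrt m$ of these hubs, each serving new roots.

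### 3.2 The Lower Bound

**Theorem 3.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$ and fix $\epsilon\in(0,1/2)$. Then MRS has no randomized quasi-polynomial time bicriteria $(2^{(\log m)^{1/3}},m^{1/2-\epsilon})$-approximation, even on acyclic digraphs.*

**Corollary 3.3.** *Under the same assumption, and for every fixed $\epsilon\in(0,1/2)$, no randomized quasi-polynomial time algorithm achieves either of the following:*

1. *a bicriteria $(2^{(\log n)^{1/3}},n^{1/2-\epsilon})$-approximation for B-DSF;*
2. *for $k$-DSF, connecting $k/n^{1/2-\epsilon}$ pairs at $2^{(\log n)^{1/3}}$ times the optimal cost of connecting $k$ pairs.*

The classical reduction of [DK99] makes a path check one constraint. We make it check every constraint along a long walk in a constraint graph with $T$ vertices and degree about $q$. The digraph remembers only the current vertex and its label, so its size hardly grows with the length of the walk.

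If the constraints are satisfiable, the set reached from a vertex grows by a factor of almost $q$ per step, and $\Omega(T^2)$ pairs become connected. Otherwise, the constraints supported by any affordable solution form a matrix of norm at most $q^{1/2+o(1)}$. Then only $T^{3/2+o(1)}$ pairs are connected.

Amplifying a gap by walks is an idea familiar from clique hardness [AFWZ95]. Random sparsification of constraint graphs appears in [DKR16, Lae14]. To reach the exponent $1/2$, we need almost optimal soundness and almost optimal expansion *in the same graph*. Without expansion, a solution could buy all labels on a small set of vertices that walks rarely leave.

## 4 Budgeted Directed Multi-Root Problems

We prove Theorem 3.1 in three steps.

1. We state a subroutine for one root.
2. We use it to build three families of candidate solutions.
3. We show that the best candidate has the required value.

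We may assume that $m$ exceeds a large absolute constant, and that $\mathrm{OPT}>0$.

**Trees with one root.** The following lemma combines trimming with the recursive greedy method of [Zel97, CCC+99, CZ05, CP05]. It uses no new idea, and Appendix A proves the form that we need. If $c(X)=0$, the minimum below is read as 1.

**Lemma 4.1.** *Fix an integer $\ell\ge1$. There are $\alpha=O(n^{1/\ell})$ and a polynomial time algorithm with the following property. Its input is a node $v$ and a triple $(f,d,\lambda)$, where $f$ is monotone submodular, $f(\emptyset)=0$, $d\ge0$ and $\lambda>0$. It returns an out-tree $Y$ at $v$ with $c(Y\setminus\{v\})\le d+\lambda$ and*

$$f(Y)\ge\frac1\alpha\min\Big\{1,\frac{\lambda}{c(X)}\Big\}f(X)$$

*for every out-tree $X$ at $v$ of radius at most $d$. The same holds for in-trees.*

We take $\ell=\lceil3/\epsilon\rceil$ and a value of $\alpha$ that is valid for digraphs with up to $n+1$ nodes. Let $r(X)=|X\cap R|$, and put

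$$\eta=\frac\epsilon3,\quad s=\lceil\sqrt m\rceil,\quad\lambda=\frac Bs,\quad\theta=\frac1{16s},\quad h=\lceil\log s\rceil,\quad d=(h+1)\lambda .$$

**The candidates.** All trees below are computed by Lemma 4.1. The algorithm returns the candidate of largest value.

*(A) One large hub.* For every node $v$ and every $j\in\{1,\dots,\lceil1/\eta\rceil\}$, let $d^-=j\eta B$ and $d^+=B-c(v)-(j-1)\eta B$. If $d^+\ge0$, take the union of the in-tree at $v$ for $(r,d^-,\eta B)$ and the out-tree at $v$ for $(p,d^+,\eta B)$. Its cost is at most $(1+3\eta)B=(1+\epsilon)B$.

*(B) Valuable single nodes.* For every $\tau\in\{p(\{t\}):t\in V\}$, add a node $z$ of cost zero, with an arc from every $t$ such that $p(\{t\})\ge\tau$. Compute the in-tree at $z$ for $(r,B/2,B/2)$ and delete $z$. The cost is at most $B$, and every root in this candidate earns at least $\tau$.

*(C) Many small hubs.* For every $v$ with $c(v)\le\lambda$, compute the out-tree $Y_v$ at $v$ for $(p,d,\lambda)$. For every $\tau$ among the values $p(Y_v)$, start with an empty candidate and with all roots unmarked. Then perform $\lfloor s/(2h+5)\rfloor$ rounds of the following form.

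- Let $f(X)$ be the number of unmarked roots in $X$.
- For every $v$ with $p(Y_v)\ge\tau$, compute the in-tree at $v$ for $(f,d,\lambda)$.
- Choose the in-tree of largest $f$-value, add it and the corresponding $Y_v$ to the candidate, and mark the roots of the in-tree.

A round costs at most $\lambda+2(d+\lambda)=(2h+5)\lambda$, so the candidate costs at most $B$. Every marked root earns at least $\tau$.

**Distributing the optimum among paths.** Let $U^*$ be an optimal solution. For each root $x\in U^*$, order the nodes of $\mathrm{Reach}_{U^*}(x)$ arbitrarily. Give the *pair* $(x,t)$ a weight $y_{xt}$ equal to the marginal prize of $t$ in this order. The weights sum to $\mathrm{OPT}$. By submodularity and monotonicity,

$$\sum_{t\in X}y_{xt}\le p(X)\qquad\text{for all }x\text{ and all }X\subseteq V.\tag{1}$$

For each pair, fix a simple path from $x$ to $t$ in $D[U^*]$. The pair is *short* if the nodes of this path cost at most $\lambda$ in total, and *long* otherwise.

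**Lemma 4.2.** *If the long pairs weigh at least $\mathrm{OPT}/2$, then a candidate of type (A) has value $\Omega(\epsilon^3\,\mathrm{OPT}/(\alpha^2s))$.*

*Proof.* Let $y(v)$ be the weight of the long pairs whose paths contain $v$. Then $\sum_{v\in U^*}c(v)y(v)\ge\lambda\,\mathrm{OPT}/2$. Since $c(U^*)\le B$, some node $v$ has $y(v)\ge\mathrm{OPT}/(2s)$.

For some $j$, a $1/\lceil1/\eta\rceil$ fraction of this weight lies on paths whose part strictly before $v$ has cost in $[(j-1)\eta B,\,j\eta B]$. The part of such a path strictly after $v$ costs at most $d^+$. The prefixes of these paths form an in-tree $X^-$ at $v$ of radius at most $d^-$. Their suffixes form an out-tree $X^+$ of radius at most $d^+$. Each tree costs at most $B$, and (1) gives

$$r(X^-)\,p(X^+)\ge\frac{\mathrm{OPT}}{2s\lceil1/\eta\rceil}.$$

By Lemma 4.1, the computed trees satisfy $r(Y^-)\,p(Y^+)\ge(\eta/\alpha)^2\,r(X^-)\,p(X^+)$. Their union has value at least $r(Y^-)\,p(Y^+)$. ∎

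From now on, assume that the short pairs weigh at least $\mathrm{OPT}/2$. The roots whose short pairs weigh at most $\mathrm{OPT}/(4n)$ contribute at most $\mathrm{OPT}/4$ in total. Group the other roots by powers of two. This gives a number $\Delta$ and a set $S$ of $\sigma$ roots such that the short pairs of each root in $S$ have total weight in $(\Delta/2,\Delta]$, and

$$\sigma\Delta=\Omega(\mathrm{OPT}/\log m).\tag{2}$$

Let $S_0$ consist of the roots $x\in S$ that have a short pair $(x,t)$ with $p(\{t\})\ge\theta\Delta$.

**Finding a small hub.** The next lemma is the main step.

**Lemma 4.3.** *Let $S'\subseteq S\setminus S_0$ with $|S'|\ge3\sigma/4$. Then there is a node $v$ with $c(v)\le\lambda$ that has an in-tree $X^-$ and an out-tree $X^+$, both of radius at most $d$, such that*

$$\min\Big\{1,\frac\lambda{c(X^-)}\Big\}\,|X^-\cap S'|\ge\theta\sigma\qquad\text{and}\qquad\min\Big\{1,\frac\lambda{c(X^+)}\Big\}\,p(X^+)\ge\theta\Delta .$$

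*Proof.* Call a node *in-rich* if it has such an in-tree, and *out-rich* if it has such an out-tree. Consider only the short pairs with roots in $S'$. They weigh more than $3\sigma\Delta/8$. Let $U$ be the union of their paths. Every node of $U$ costs at most $\lambda$. Suppose that no node of $U$ is both in-rich and out-rich.

We delete nodes from $U$ by ball growing. A pair is *alive* while its whole path lies in $U$. Let $I_i(v)$ be the set of nodes that reach $v$ in the current $D[U]$ by a path of cost at most $i\lambda$, not counting $c(v)$. Define $O_i(v)$ in the same way for paths leaving $v$.

Suppose that some $v\in U$ is not in-rich and has $c(I_1(v))>\lambda$. Since $c(U)\le B\le2^h\lambda$, there is an $i\in\{1,\dots,h\}$ with $c(I_{i+1}(v))\le2c(I_i(v))$. The set $I_{i+1}(v)$ is an in-tree of radius at most $d$. As $v$ is not in-rich,

$$|I_{i+1}(v)\cap S'|<2\theta\sigma\,c(I_i(v))/\lambda .$$

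Delete $I_i(v)$ from $U$. Every pair that dies has its root in $I_{i+1}(v)$, because its path costs at most $\lambda$. Each root carries weight at most $\Delta$. Hence we lose weight at most $2\theta\sigma\Delta/\lambda$ per unit of deleted cost.

If some $v\in U$ is not out-rich and has $c(O_1(v))>\lambda$, choose $i$ in the same way and delete $O_i(v)$. The pairs that die end in $O_{i+1}(v)$. By (1), they weigh at most

$$\sigma\,p(O_{i+1}(v))<2\theta\sigma\Delta\,c(O_i(v))/\lambda .$$

Repeat until neither step applies. The deleted sets are disjoint, so the total loss is at most $2\theta\sigma\Delta B/\lambda=\sigma\Delta/8$.

Now every remaining node $v$ that is not in-rich has $c(I_1(v))\le\lambda$, and therefore $|I_1(v)\cap S'|<\theta\sigma$. Likewise, every remaining node $v$ that is not out-rich has $p(O_1(v))<\theta\Delta$. If the path of an alive pair $(x,t)$ contains $v$, then $x\in I_1(v)$ and $t\in O_1(v)$. Every alive pair belongs to one of three classes.

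1. *The root $x$ is in-rich.* Then $x$ is not out-rich, so by (1) its alive pairs weigh less than $\theta\Delta$. This class weighs at most $\theta\sigma\Delta$.
2. *The end $t$ is not in-rich.* Fewer than $\theta\sigma$ alive pairs end at $t$. Each has weight at most $p(\{t\})<\theta\Delta$, because $S'\cap S_0=\emptyset$. This class weighs at most $|V|\theta^2\sigma\Delta$.
3. *The root is not in-rich and the end is in-rich.* The path contains an arc $(u,u')$ such that $u$ is not in-rich and $u'$ is in-rich. Then $u'$ is not out-rich. By (1), the alive pairs using this arc weigh at most $|I_1(u)\cap S'|\cdot p(O_1(u'))<\theta^2\sigma\Delta$. This class weighs at most $|A|\theta^2\sigma\Delta$.

The initial weight was therefore at most $(\tfrac18+\theta+m\theta^2)\sigma\Delta\le(\tfrac18+\tfrac1{16}+\tfrac1{256})\sigma\Delta$. This is less than $3\sigma\Delta/8$, a contradiction. ∎

*Proof of Theorem 3.1.* Lemma 4.2 handles the case in which the long pairs weigh at least $\mathrm{OPT}/2$. Otherwise we have $S$, $S_0$ and $\Delta$ as above.

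Suppose that $|S_0|\ge\sigma/8$. Consider candidate (B), with $\tau$ the smallest singleton prize that is at least $\theta\Delta$. The paths witnessing membership in $S_0$ form an in-tree at $z$ of cost at most $B$ and radius at most $\lambda\le B/2$. So the candidate contains at least $\sigma/(16\alpha)$ roots, and its value is at least $\theta\sigma\Delta/(16\alpha)$.

Suppose instead that $|S_0|<\sigma/8$. By Lemmas 4.3 and 4.1, some $Y_v$ has prize at least $\theta\Delta/\alpha$. Consider candidate (C), with $\tau$ the smallest such prize. If a round starts with fewer than $\sigma/8$ marked roots, apply Lemma 4.3 to the unmarked roots of $S\setminus S_0$. The resulting node $v$ has $p(Y_v)\ge\tau$, so the round marks at least $\theta\sigma/\alpha$ new roots. The final number of marked roots is thus at least

$$\min\Big\{\frac\sigma8,\ \Big\lfloor\frac s{2h+5}\Big\rfloor\frac{\theta\sigma}\alpha\Big\}=\Omega\Big(\frac\sigma{\alpha\log m}\Big),$$

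and each of them earns at least $\theta\Delta/\alpha$.

By (2), in all cases the ratio is $O(\epsilon^{-3}\alpha^2\sqrt m\log^2m)$. For fixed $\epsilon$ this is $O(m^{1/2+\epsilon})$.

Only candidates of type (A) can exceed the budget. For MRS, each of their two trees has at most $2B$ nodes, and Lemma 4.2 uses only the product of the two sizes. Delete leaves until each tree has at most $\lceil B/2\rceil$ nodes. The trees share $v$, so their union now has at most $B$ nodes. The product decreases by a factor of at most 16. ∎

## 5 Hardness of Maximum Reachability Subgraph

The proof of Theorem 3.2 also has three steps.

1. We start from a constraint graph with very good soundness and expansion, but large degree.
2. We sample its arcs.
3. We stack copies of the sampled graph and count reachable pairs.

**An expanding constraint graph.** A *constraint graph* is a directed multigraph whose vertices we call *positions*. Each position has a set of labels. Each arc specifies which pairs of labels, one at its tail and one at its head, it *accepts*. We write $e_G(X,Y)$ for the number of arcs of $G$ from $X$ to $Y$.

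By the PCP theorem [AS98, ALMSS98], there is an $\epsilon_0>0$ for which the following two cases are NP-hard to distinguish. In a *yes-instance*, a given 3CNF formula is satisfiable. In a *no-instance*, every assignment violates at least an $\epsilon_0$ fraction of its clauses. Let the formula have at most $2^\nu$ variables and at most $2^\nu$ clauses, with $\nu$ minimal. All asymptotics below are for $\nu\to\infty$.

**Lemma 5.1.** *In time $2^{O(\nu^{11})}$ one can construct an integer $q$ and a constraint graph $G_0$ with $T$ positions, between $1$ and $\Sigma$ labels per position, and all in- and out-degrees equal to some $d_0\ge q$. The parameters satisfy*

$$\log q=\Theta(\nu^4),\qquad\log\Sigma=O(\nu^{10}),\qquad\log T=\Theta(\nu^{11}),$$

*and the following properties hold.*

1. *For all sets $X,Y$ of positions, $e_{G_0}(X,Y)\le d_0\big(|X||Y|/T+\sqrt{|X||Y|}/q\big)$.*
2. *In a yes-instance, some labeling is accepted by every arc.*
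3. *In a no-instance, for every labeling used at the tails and every labeling used at the heads, at most a $q^{-5}$ fraction of the arcs accept.*

Appendix B derives this lemma from the low-degree test and parallel repetition. Put

$$L=5\log T,\qquad H=\Big\lceil\frac{\log T}{\log(q/(4L))}\Big\rceil,\qquad\beta=2^{\lceil(2\log T)^{1/3}\rceil},\qquad b=\beta(H+1).$$

Since $\log\beta=O(\nu^{11/3})=o(\log q)$, we have

$$L,\,H,\,b=q^{o(1)},\qquad q,\,\Sigma=T^{o(1)},\qquad q^H=T^{1+o(1)}.\tag{3}$$

**Sampling the arcs.** Form $G$ by keeping each arc of $G_0$ independently with probability $q/d_0$.

A *selection* is a set of at most $bT$ pairs $(u,a)$, where $a$ is a label of position $u$. Two selections $F,F'$ *support* an arc from $u$ to $v$ if the arc accepts some $(a,a')$ with $(u,a)\in F$ and $(v,a')\in F'$.

**Lemma 5.2.** *With probability $1-o(1)$, the following hold.*

1. *All in- and out-degrees of $G$ lie in $[q/2,2q]$.*
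2. *For all $X,Y$, we have $e_G(X,Y)\le6q|X||Y|/T+L\max\{|X|,|Y|\}$.*
3. *In a no-instance, any two selections support at most $bLT$ arcs of $G$.*

*Proof.* Each degree has mean $q$. By the Chernoff bound, (1) fails with probability at most $4Te^{-q/8}=o(1)$.

For the other parts we use the following form of that bound. A sum of independent indicators with mean $\mu$ is at least $w$ with probability at most $2^{-w}$, whenever $w\ge6\mu$.

For (2), let $j=\max\{|X|,|Y|\}$. By Lemma 5.1(1), the stated bound is at least six times the mean. It therefore fails with probability at most $2^{-Lj}=T^{-5j}$. There are at most $T^{2j}$ pairs of nonempty sets with given sizes, and $T^2$ choices of sizes. The total failure probability is at most $1/T$.

For (3), fix $F$ and $F'$. In each selection, at most $T/q$ positions have more than $qb$ labels. Discard the arcs of $G_0$ whose tail is such a position for $F$ or whose head is such a position for $F'$. This discards at most a $2/q$ fraction of the arcs.

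At each position, choose a uniformly random selected label, independently for $F$ and $F'$. Choose an arbitrary label where none is selected. Every remaining supported arc accepts with probability at least $(qb)^{-2}$. By Lemma 5.1(3), these arcs form at most a $(qb)^2q^{-5}\le1/q$ fraction of $G_0$.

The expected number of supported arcs in $G$ is thus at most $3T$. It exceeds $bLT$ with probability at most $T^{-5bT}$. There are at most $(T\Sigma+1)^{2bT}\le T^{4bT}$ pairs of selections, so a union bound proves (3). ∎

We assume these three properties from now on.

**The instance.** The digraph $D$ has a node $(i,u,a)$ for every layer $i\in\{0,\dots,H\}$, every position $u$ and every label $a$ of $u$. It has an arc from $(i-1,u,a)$ to $(i,v,a')$ whenever some arc of $G$ from $u$ to $v$ accepts $(a,a')$. The budget is $B=(H+1)T$. The digraph is acyclic, and by (3),

$$T\le n\le m\le(H+1)T\Sigma+2qHT\Sigma^2=T^{1+o(1)}.\tag{4}$$

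**Lemma 5.3.** *In a yes-instance, some set of $B$ nodes has value at least $T^2/24$.*

*Proof.* In every layer, select the labeling from Lemma 5.1(2). Every walk of length $H$ in $G$ then gives a path from layer $0$ to layer $H$.

Let $X$ be a nonempty set of positions and let $Y$ be its out-neighborhood in $G$. Then $e_G(X,Y)\ge q|X|/2$. If $|Y|<T/24$, Lemma 5.2(2) gives $L\max\{|X|,|Y|\}>q|X|/4$. Since $q>4L$, this forces $|Y|>q|X|/(4L)$.

By induction, the walks of length $i$ from any position have at least $\min\{T/24,(q/(4L))^i\}$ distinct ends. By the choice of $H$, each of the $T$ selected nodes in layer $0$ reaches at least $T/24$ nodes in layer $H$. ∎

For no-instances we need a standard converse of the expander mixing lemma (compare [BL06]).

**Claim 5.4.** *Let $M$ be a nonnegative $T\times T$ matrix with $\mathbf 1_X^{\top}M\mathbf 1_Y\le\rho\sqrt{|X||Y|}$ for all $X,Y$. Then $\|M\|_2\le\rho(1+\ln T)$.*

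*Proof.* It suffices to bound $x^\top My$ for nonnegative unit vectors. Let $x_1\ge\dots\ge x_T$ be the sorted entries of $x$, and put $x_{T+1}=0$. Then $x=\sum_i(x_i-x_{i+1})\mathbf 1_{X_i}$ for sets $X_i$ of size $i$. By Cauchy–Schwarz,

$$\sum_i(x_i-x_{i+1})\sqrt i=\sum_ix_i\big(\sqrt i-\sqrt{i-1}\big)\le\sum_i\frac{x_i}{\sqrt i}\le\sqrt{1+\ln T}.$$

Expand $y$ in the same way and apply the hypothesis to each term. ∎

**Lemma 5.5.** *In a no-instance, every set $U$ of at most $\beta B$ nodes has value at most $T^{3/2+o(1)}$.*

*Proof.* Since $\beta B=bT$, the nodes of $U$ in layer $i$ form a selection $F_i$. Let $M_i(u,v)$ be the number of arcs of $G$ from $u$ to $v$ that are supported by $F_{i-1},F_i$.

Fix sets $X,Y$ of sizes $x,y$, and let $e=\mathbf 1_X^\top M_i\mathbf 1_Y$. Lemma 5.2 gives three bounds:

$$e\le2q\min\{x,y\},\qquad e\le\frac{6qxy}T+L\max\{x,y\},\qquad e\le bLT .$$

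A minimum of two numbers is at most their geometric mean. Hence

$$
\begin{aligned}
e&\le\min\Big\{bLT,\frac{6qxy}T\Big\}+\min\big\{2q\min\{x,y\},\,L\max\{x,y\}\big\}\\
&\le\big(\sqrt{6qbL}+\sqrt{2qL}\big)\sqrt{xy}\ \le\ 4\sqrt{qbL}\,\sqrt{xy}.
\end{aligned}
$$

By Claim 5.4 and (3), every $M_i$ has norm at most $\Lambda:=4\sqrt{qbL}\,(1+\ln T)=q^{1/2+o(1)}$.

Suppose that $(i,u,a)$ reaches $(j,v,a')$ in $D[U]$. Then the $(u,v)$ entry of $M_{i+1}\cdots M_j$ is at least 1, where the empty product is the identity. The entries of this product sum to at most $T\Lambda^{j-i}\le T\Lambda^H$. Summing over pairs of layers and pairs of labels, and using (3), we get

$$\mathrm{val}(U)\le(H+1)^2\,\Sigma^2\,T\,\Lambda^H=T^{3/2+o(1)}.\qquad∎$$

*Proof of Theorem 3.2.* Run the supposed algorithm on $D$. By (4) we have $m\le T^2$, so its allowed budget violation is at most $\beta$. In a yes-instance, with probability at least $2/3$, it returns at most $\beta B$ nodes of value at least

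$$\frac{T^2}{24\,m^{1/2-\epsilon}}=T^{3/2+\epsilon-o(1)}.$$

Accept if the output has at most $\beta B$ nodes and value at least $T^{3/2+\epsilon/2}$. By Lemma 5.5, a no-instance is accepted only when the sampling fails, which has probability $o(1)$. A yes-instance is accepted with probability at least $2/3-o(1)$.

The reduction takes time $2^{O(\nu^{11})}$, so the whole procedure runs in quasi-polynomial time. This contradicts the assumption. ∎

*Proof of Corollary 3.3.* Split each node $v$ of $D$ into an arc $(v^-,v^+)$ of cost 1. Replace each original arc $(u,v)$ by an arc $(u^+,v^-)$ of cost 0. For node costs, put the unit cost on $v^-$ instead. List all pairs $(u^-,v^+)$.

A solution that pays for the set $U\subseteq V$ connects at most $\mathrm{val}(U)$ pairs, with equality if it includes everything that is free. The new digraph has $T^{1+o(1)}$ nodes. The preceding proof now applies to both statements, with $k=\lceil T^2/24\rceil$ in the second. ∎

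## 6 Conclusion

Unless NP has randomized quasi-polynomial time algorithms, the best exponent of $m$ for B-DMR with budget violation $1+\epsilon$ is exactly $1/2$. It is the same for unit prizes and for submodular prizes. Neither quasi-polynomial time nor a polylogarithmic increase of the budget lowers it.

Three questions remain open. The first is the right exponent in terms of $n$ on dense digraphs. The second is whether B-DSF has a matching algorithm. Our proof uses the fact that all roots value the same prizes, which fails for arbitrary lists of pairs. The third is whether minimum-cost DSF has a polynomial lower bound. Our instances cannot give one, because buying the entire digraph costs only $n^{o(1)}B$.

## Appendix

### A Proof of Lemma 4.1

The *net cost* of a rooted tree is the cost of its nodes other than the root. We use a variant of the decomposition in [KLT15, DDG22].

**Claim A.1.** *An out-tree of net cost $C$ can be covered, in polynomial time, by at most $3C/\lambda+1$ subtrees of net cost at most $\lambda$.*

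*Proof.* Fix a spanning arborescence and treat its root as free. While the remaining tree costs more than $\lambda$, take a deepest node $u$ whose subtree costs $C_u>\lambda$. The subtree of each child of $u$ costs at most $\lambda$. First-fit packs these subtrees into at most $2C_u/\lambda+1\le3C_u/\lambda$ groups of cost at most $\lambda$, with one empty group if $u$ is a leaf. Each group forms a piece with root $u$. Delete the subtree of $u$ and continue. What remains at the end is one more piece. ∎

Delete all nodes at distance more than $d$ from $v$. Put $w=\lceil n^{1/\ell}\rceil$ and $\lambda_i=\lambda w^{i-\ell}$. The procedure $\mathrm{Grow}(u,i,g)$ returns an out-tree at $u$, as follows.

- If $i=0$, it returns all nodes within distance $\lambda_0$ of $u$.
- If $i\ge1$, it starts with $Y=\{u\}$ and repeats the following $4w$ times. Let $g_Y(Z)=g(Y\cup Z)-g(Y)$. Call $\mathrm{Grow}(u',i-1,g_Y)$ for every $u'$ within distance $\lambda_i$ of $u$. Add to $Y$ the result of largest $g_Y$-value, together with a shortest path from $u$ to its root.

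We claim that the output $Y$ satisfies $g(Y)\ge g(Z)/(i+1)$ for every out-tree $Z$ at $u$ of net cost at most $\lambda_i$. For $i=0$ we have $Y\supseteq Z$. For $i\ge1$, Claim A.1 covers $Z$ by at most $4w$ pieces of net cost at most $\lambda_{i-1}$, whose roots are within distance $\lambda_i$ of $u$. By submodularity, monotonicity and induction, every iteration gains at least $(g(Z)-g(Y))/(4wi)$, where $Y$ is the final output. Summing gives $g(Y)\ge(g(Z)-g(Y))/i$, which proves the claim.

The output of $\mathrm{Grow}(u,\ell,f)$ contains at most $(4w)^{\ell-i+1}$ paths added at level $i$, each of net cost at most $\lambda_i$. Every other node, apart from $u$, costs at most $\lambda_0\le\lambda/n$. So the output has net cost at most $4^{\ell+1}w\lambda$. The number of calls is $O((4wn)^\ell)$.

Run $\mathrm{Grow}(u,\ell,f)$ for every $u$ and keep the best result. The tree $X$ in the lemma is covered by at most $4\max\{1,c(X)/\lambda\}$ pieces of net cost at most $\lambda$. Hence the best result has value at least $\min\{1,\lambda/c(X)\}f(X)/(4(\ell+1))$.

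Cover this result by at most $4^{\ell+2}w$ pieces of net cost at most $\lambda$. Return the best piece, together with a shortest path from $v$ to its root. The net cost is at most $d+\lambda$, and the lemma holds with $\alpha=4^{\ell+3}(\ell+1)w$. ∎

### B Proof of Lemma 5.1

We use the curve technique of [ALMSS98] and two published theorems.

**Low-degree test [ALMSS98].** There are absolute constants $\delta_0,c_0>0$ such that the following holds for every finite field $\mathbb F$ with $|\mathbb F|\ge c_0\nu^3$. Let $f:\mathbb F^\nu\to\mathbb F$, and for $x,z\in\mathbb F^\nu$ let $g_{x,z}$ be a univariate polynomial of degree at most $\nu$. If $\Pr_{x,z,v}[g_{x,z}(v)\ne f(x+vz)]\le\delta\le\delta_0$, then $f$ differs from some polynomial of total degree at most $\nu$ on at most a $2\delta$ fraction of the points.

**Parallel repetition [Rao11].** In a *projection game*, the two questions and the first player's answer determine the unique accepted answer of the second player. If such a game has value at most $1-\delta$, then its $\kappa$-fold parallel repetition has value at most $2^{-\Omega(\delta^2\kappa)}$.

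**The basic game.** Let $q$ be a prime between $2^{\nu^4}$ and $2^{\nu^4+1}$, and let $\mathbb F=\mathbb F_q$. Identify the variables with points of $\{0,1\}^\nu$. Put $\zeta(u)=(u-1)(u-2)(u-3)$. For a clause $C$, let $\gamma_C:\mathbb F\to\mathbb F^\nu$ be the curve of degree at most 2 that passes through its variables at $u=1,2,3$.

The first player receives a uniformly random triple $(C,y,z)$ with $y,z\in\mathbb F^\nu$. It defines a surface

$$S(u,v)=\gamma_C(u)+\zeta(u)\,y+v\,z .$$

A permitted answer is a polynomial $g(u,v)$ such that:

- its total degree is at most $3\nu$ and its degree in $v$ is at most $\nu$;
- it takes equal values at parameters that have the same image under $S$;
- the values $g(1,0),g(2,0),g(3,0)$ lie in $\{0,1\}$ and satisfy $C$.

The second player receives the point $S(u,v)$, for uniform $u\in\mathbb F\setminus\{1,2,3\}$ and $v\in\mathbb F$. The players win if the second answer equals $g(u,v)$. This is a projection game, and the second player's question is uniform in $\mathbb F^\nu$.

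If $Q$ is the multilinear extension of an assignment satisfying $C$, then $Q\circ S$ is a permitted answer. So every question has a permitted answer, and a yes-instance has value 1.

**Soundness.** Consider a no-instance and strategies that win with probability at least $1-\delta$, where $\delta\le\delta_0$. Let $f$ be the second player's strategy. The pair $(S(u,0),z)$ is uniform, and $g(u,\cdot)$ has degree at most $\nu$. Choose the best such polynomial for each line. The low-degree test then gives a polynomial $Q$ of total degree at most $\nu$ that differs from $f$ on at most a $2\delta$ fraction of the points. Hence $g(u,v)\ne Q(S(u,v))$ with probability at most $3\delta$.

Set a variable to true exactly when $Q$ equals 1 at its point. This assignment violates at least an $\epsilon_0$ fraction of the clauses. For a violated clause, $g$ and $Q\circ S$ are different polynomials of total degree at most $3\nu$. By the Schwartz–Zippel lemma, they agree at $(u,v)$ with probability at most $3\nu/(q-3)\le1/2$. Therefore $3\delta\ge\epsilon_0/2$, and the value is bounded away from 1 by an absolute constant.

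Repeating the game $\kappa=O(\log q)$ times reduces the value to at most $q^{-5}$. The first player then has $2^{O(\nu^9)}$ questions, each with at most $q^{O(\nu^2\kappa)}=2^{O(\nu^{10})}$ answers.

**Expansion.** Take two independent parameter pairs $(u,v)$ and $(u',v')$ on one random surface. Unless $\zeta(u)v'=\zeta(u')v$, which has probability $1/q$, the two points are independent and uniform. In every case, each point is uniform.

The walk from a point to a surface and back to a point therefore has transition matrix $(1-1/q)J+K/q$, where $J$ is the uniform transition matrix and $K$ is doubly stochastic. Its nontrivial eigenvalues lie in $[0,1/q]$. The same is true of its $\kappa$-th tensor power, which is the corresponding walk for the repeated game. The two-step walk on the first player's questions has the same nonzero eigenvalues.

**The graph $G_0$.** View the repeated game as a biregular bipartite multigraph, with one edge for each choice of its randomness. Take the first player's questions as positions and the permitted answers as labels. For every ordered pair of edges that meet at a question of the second player, add an arc between their other ends. This arc accepts two labels when they determine the same answer to that question.

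The resulting graph is regular, and its normalized adjacency matrix is the two-step walk above. Finally, replace each position by $Z=2^{\nu^{11}}$ copies and each arc by the $Z^2$ arcs between the copies of its ends. This adds only zero eigenvalues, and it gives the stated parameters.

Property (1) is now the expander mixing lemma. Property (2) holds because a yes-instance has value 1.

For property (3), fix a labeling for the tails and a labeling for the heads. Let the first player answer with the tail label of a random copy of the question. Let the second player choose a random incident edge and a random copy of its other end, and answer as that copy's head label dictates. They win with probability equal to the fraction of accepting arcs. This fraction is therefore at most $q^{-5}$. ∎
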